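# A Short Proof of the Exactness Theorem for Cardinality-Indexed Knapsack Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality-indexed formulation keeps one copy of a knapsack resource for each number of items, or level, that the resource can hold. Anjum, Desai and Murthy showed that the linear relaxation of a single resource equals its integer hull exactly when no level contains a configuration called a straddle. For exact level capacities, they also showed that this happens if and only if there are at most two distinct weights or the capacity is extreme at every level. We give short, self-contained proofs of both statements, including the full list of vertices. The main simplification is that a straddle, if there is one, can always be built on a lightest and a heaviest item. One monotone walk through subsets of the remaining items finds it, and this replaces the earlier case analysis. The same argument classifies the straddle-free levels for every level capacity between the exact and the original one. It also produces a straddle without solving a subset-sum problem.

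**Subject classifications:** Programming: integer: theory: vertices and exactness of extended formulations.

**Area of review:** Optimization.

**Keywords:** cardinality-indexed formulation; knapsack polytope; hypersimplex.

## 1 Introduction

In assignment, location and network design models, a resource is often described by a knapsack inequality and a setup variable. Murthy and Ransbotham (2019) strengthened this description for generalized assignment by disaggregating the variables according to the number of items served. Suppose that the resources interact only through their aggregated variables. If the relaxation of each resource equals its integer hull, then one linear program, whose size does not depend on the capacities, gives the Dantzig–Wolfe bound.

Anjum et al. (2026) determined when a resource has this property. Their answer has two parts. Their Theorem 2 lists the vertices of the relaxation and identifies the fractional ones with *straddles*: pairs of sets that differ by one exchange and whose weights lie strictly on opposite sides of the level capacity. Their Theorem 4 decides, under exact level capacities, which levels have a straddle. This paper reproves both parts in full, without using any of their results.

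### 1.1 Contributions

**Exactness.** Theorem 1 gives the vertices of each level and of the whole relaxation, for every admissible level capacity (Section 2). We write down the candidate vertices first and then check that none is redundant. A single coordinate of a straddle point suffices for this check, which settles the levels and their convex hull at the same time. The argument is of the same kind as the original one, but shorter.

**Classification.** The larger gain is in the second part. The original proof fixes a maximum-weight feasible set, compares its items with those outside it, and ends in four different constructions of a straddle. We fix the two exchanged items instead, choosing a lightest and a heaviest one, and shift the other items one position at a time. With three or more distinct weights, every shift changes the total weight by less than the exchange does, so the walk cannot jump over all straddles (Lemma 1). This one construction covers every admissible level capacity, exact or not (Theorem 2).

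**Recognition.** The walk needs only the weights and the original capacity. After sorting, it yields a straddle at any level that has one in $O(\log n)$ arithmetic operations, where $n$ is the number of items (Proposition 1). The original construction takes the solution of a cardinality-constrained subset-sum problem as its input.

### 1.2 Related Literature

The closest work is Anjum et al. (2026), from which we take the model, the notion of a straddle and the statements to be proved. Two standard facts enter both their proof and ours, and we prove both below. One is the convex-hull description of a disjunctive formulation (Balas, 1998). The other is the bound of two fractional components for vertices of a knapsack relaxation with a cardinality constraint (Caprara et al., 2000). In the proof of their Theorem 3, Anjum et al. use a positive coordinate to separate a straddle point from the binary points. We observe that the same coordinate separates it from all other candidate vertices.

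Anjum et al. also note a second route to the necessity part of their classification, through the splits of the hypersimplex. Herrmann and Joswig (2008, Section 5) classify these splits by an induction over facets, and Schröter (2019) treats multi-splits through vertex figures. We use neither result. Chains of equal-size subsets that change by one shift at a time are a familiar tool for counting sums of distinct elements; see Nathanson (1995).

**Relation to prior results.** What we believe to be new is the use of such a chain with the two extreme items held out, together with the two extensions that it gives. Table 1 compares the proofs.

*Table 1: The results of this paper and their counterparts in Anjum et al. (2026). All concern a single resource.*

| Result | Level capacities | Counterpart | What changes |
|---|---|---|---|
| Vertices and exactness (Thm. 1) | admissible | Thm. 2 | no analysis of neighboring levels, no averaging of counts, no separate converse for the levels |
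| Straddle-free levels (Thm. 2) | admissible | Thm. 4 (exact capacities); Prop. EC.2 (partial results for other capacities) | one construction instead of four; complete for all admissible capacities |
| Certificate (Prop. 1a) | admissible | construction in Thm. 4 | no maximum-weight feasible set is needed |
| Recognition (Prop. 1b) | exact | Prop. 2 | same test, included for completeness |

**Organization.** Section 2 defines the relaxation. Section 3 finds its vertices, Section 4 classifies and recognizes the straddle-free levels, and Section 5 concludes.

## 2 Model and Relaxation of a Single Resource

A *block* consists of items $K=\{1,\dots,n\}$, an integer capacity $u$, and integer weights, numbered so that
$$0<d_1\le\dots\le d_n\le u .$$
For $x\in\mathbb R^K$ put $|x|=\sum_k x_k$ and $d(x)=\sum_k d_kx_k$. For $T\subseteq K$, let $\mathbf 1_T$ be its incidence vector and $d(T)=d(\mathbf 1_T)$. The set $T$ is *feasible* if $d(T)\le u$. The *integer hull* of the block is $\operatorname{conv}(F^\circ)$, where
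$$F^\circ=\{(\mathbf 0,0)\}\cup\{(\mathbf 1_T,1): T\ne\emptyset \text{ feasible}\}.$$

The *levels* are $\ell=1,\dots,L$, where $L$ is the largest size of a feasible set. The *exact level capacity* $u^*_\ell$ is the largest weight of a feasible $\ell$-set. Throughout, each level is given an *admissible* capacity, meaning an integer $\bar u_\ell$ with $u^*_\ell\le\bar u_\ell\le u$. Thus, for every $\ell$-set $T$,
$$d(T)\le u\iff d(T)\le\bar u_\ell. \tag{1}$$

The *cardinality relaxation* $Q$ consists of the points $\sum_\ell(x^\ell,y_\ell)$, where $x^\ell\in\mathbb R^K$ and $y_\ell\in\mathbb R$ satisfy
$$\mathbf 0\le x^\ell\le y_\ell\mathbf 1,\qquad |x^\ell|=\ell y_\ell,\qquad d(x^\ell)\le\bar u_\ell y_\ell\quad(\ell=1,\dots,L),\qquad \sum_\ell y_\ell\le1 .$$
The constraints of level $\ell$ say that $y_\ell\ge0$ and that $x^\ell$ is $y_\ell$ times a point of the nonempty polytope
$$P_\ell=\{x\in[0,1]^K:\ |x|=\ell,\ d(x)\le\bar u_\ell\}.$$
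Reading the $y_\ell$ as convex multipliers gives
$$Q=\operatorname{conv}\Big(\{(\mathbf 0,0)\}\cup\bigcup_\ell P_\ell\times\{1\}\Big). \tag{2}$$

## 3 Vertices and Exactness

**Definition 1** (Anjum et al., 2026). A *straddle at level $\ell$* is a triple $(A,i,j)$, where $A$ is an $(\ell-1)$-set, $i,j\in K\setminus A$, and
$$d(A)+d_j<\bar u_\ell<d(A)+d_i .$$
Its *straddle point* $v^{Aij}$ is the point of weight $\bar u_\ell$ on the open segment between $\mathbf 1_{A\cup\{j\}}$ and $\mathbf 1_{A\cup\{i\}}$. A level or block without a straddle is *straddle-free*.

The point $v^{Aij}$ lies in $P_\ell$, and its fractional coordinates are exactly $i$ and $j$. By (1), the set $A\cup\{i\}$ is infeasible. Let $V$ consist of all straddle points and the incidence vectors of all nonempty feasible sets.

**Theorem 1.** *For all admissible level capacities:*

*(a) the vertices of $P_\ell$ are the incidence vectors of the feasible $\ell$-sets and the straddle points at level $\ell$;*

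*(b) the vertices of $Q$ are $(\mathbf 0,0)$ and the points $(v,1)$ with $v\in V$. Hence $Q=\operatorname{conv}(F^\circ)$ if and only if the block is straddle-free.*

*Proof. Step 1: every vertex $v$ of $P_\ell$ lies in $V$.* This is clear if $v$ is binary. Otherwise $v$ has at least two fractional coordinates, since $|v|$ is an integer. It cannot have three: these would support a vector $z\ne\mathbf 0$ with $|z|=d(z)=0$, and $v\pm\varepsilon z$ would lie in $P_\ell$ for small $\varepsilon$. So $v$ is interior to a segment $[\mathbf 1_{A\cup\{j\}},\mathbf 1_{A\cup\{i\}}]$ with $|A|=\ell-1$. Only the capacity constraint can fail on this segment, so it must cut the segment at $v$. That is, $v$ is a straddle point.

*Step 2: no point of $V$ is a convex combination of the others.* Binary points are vertices of the cube, so consider $v=v^{Aij}$. The points used in a convex combination equal to $v$ agree with $v$ outside $\{i,j\}$, where $v$ is binary, and one of them, $p\in V$, has $p_i>0$. This $p$ is not binary, because no feasible set contains $A\cup\{i\}$. So $p$ is a straddle point whose fractional coordinates are $i,j$ and whose ones form $A$. Hence $p=v$.

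By Step 1 and (2), the points listed in (a) and (b) generate $P_\ell$ and $Q$. By Step 2, all of them are vertices; the origin plays no role in a combination with last coordinate 1. The binary vertices of $Q$ form $F^\circ$, which gives the last statement. □

## 4 Classification and Recognition of Straddle-Free Levels

Let $\sigma_\ell=d_1+\dots+d_\ell$ and $\tau_\ell=d_{n-\ell+1}+\dots+d_n$ be the least and greatest weights of an $\ell$-set. Then $\sigma_\ell\le u^*_\ell\le\tau_\ell$ at every level.

**Lemma 1.** *If $\sigma_\ell<c<\tau_\ell$, then some $(\ell-1)$-set $A\subseteq\{2,\dots,n-1\}$ satisfies*
$$d(A)+d_1\le c<d(A)+d_n .$$
*If there are at least three distinct weights, $A$ can be chosen so that both inequalities are strict.*

*Proof.* Since $\sigma_\ell<\tau_\ell$, we have $\ell<n$. Walk from $\{2,\dots,\ell\}$ to $\{n-\ell+1,\dots,n-1\}$ by steps that each replace an item $k-1$ with $k$: move the largest element up to $n-1$, then the next one up to $n-2$, and so on. Let $A$ be the first set on the walk with $d(A)+d_n>c$. It exists because the final set gives $\tau_\ell>c$.

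If $A$ is the initial set, then $d(A)+d_1=\sigma_\ell<c$. Otherwise $A$ arises from its predecessor $A'$ by replacing some $k-1$ with $k$, and
$$d(A)+d_1=d(A')+(d_k-d_{k-1})+d_1\le d(A')+d_n\le c .$$
With three distinct weights, $d_k-d_{k-1}<d_n-d_1$, so the first inequality is strict. □

**Example 1.** Take weights $(1,2,4,5,7)$ and $\ell=3$. The walk visits the item sets $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$. The open intervals $(d(A)+d_1,\ d(A)+d_n)$ are $(7,13)$, $(8,14)$ and $(10,16)$. They overlap and cover $(\sigma_3,\tau_3)=(7,16)$. For weights $(1,1,3,3)$ and $\ell=2$, the intervals $(2,4)$ and $(4,6)$ only touch, and the value that they miss is the weight of a pair. This is the source of the exception for two weights.

**Theorem 2.** *For every admissible $\bar u_\ell$, level $\ell$ is straddle-free if and only if one of the following holds:*

*(i) $\bar u_\ell\ge\tau_\ell$;*

*(ii) $\bar u_\ell=\sigma_\ell$;*

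*(iii) there are at most two distinct weights, and $\bar u_\ell=u^*_\ell$.*

*Proof.* Suppose that $(A,i,j)$ is a straddle. Then
$$\sigma_\ell\le d(A)+d_j<\bar u_\ell<d(A)+d_i\le\tau_\ell,$$
so (i) and (ii) fail. If $d_i$ and $d_j$ are the only weights, all $\ell$-sets have congruent weights modulo $d_i-d_j$. None then lies strictly between $d(A)+d_j$ and $d(A)+d_i$, so (iii) fails too.

Conversely, suppose that (i) and (ii) fail, and take $A$ from Lemma 1 with $c=\bar u_\ell$. If $d(A)+d_1<\bar u_\ell$, then $(A,n,1)$ is a straddle. Otherwise there are at most two distinct weights, and $\bar u_\ell$ is the weight of the feasible $\ell$-set $A\cup\{1\}$. Hence $\bar u_\ell=u^*_\ell$, and (iii) holds. □

For $\bar u_\ell=u^*_\ell$, the conditions become $u^*_\ell=\tau_\ell$, $u^*_\ell=\sigma_\ell$, and at most two distinct weights. This is Theorem 4 of Anjum et al. (2026). For other capacities, their Proposition EC.2(d) shows by an example that a level with $u^*_\ell=\sigma_\ell<\bar u_\ell<\tau_\ell$ can have a straddle. Theorem 2 shows that it always has one.

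**Corollary 1.** *Under exact level capacities, $Q=\operatorname{conv}(F^\circ)$ if and only if there are at most two distinct weights or $u^*_\ell\in\{\sigma_\ell,\tau_\ell\}$ for every level $\ell$.*

*Proof.* Combine Theorems 1(b) and 2. □

**Relation to hypersimplex splits.** The proof of Lemma 1 works for arbitrary real weights. Suppose that a hyperplane $d(x)=c$ has vertices of $\{x\in[0,1]^K:|x|=\ell\}$ strictly on both sides but crosses none of its edges, which join $\ell$-sets that differ by one exchange. By the lemma, $d$ takes two values and the hyperplane contains a vertex. On $|x|=\ell$ it therefore reads $\sum_{k\in S}x_k=\mu$, where $S$ is the set of heavier items and $\mu$ is an integer. This is the form of a split established by Herrmann and Joswig (2008).

A level with $\tau_\ell\le u$ is straddle-free by (1) and Theorem 2(i). For a level with $\tau_\ell>u$, let $A_\ell$ be the first set on the walk for which $A_\ell\cup\{n\}$ is infeasible.

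**Proposition 1.** *Suppose that the sorted weights and their prefix sums are given.*

*(a) If $\tau_\ell>u$, then $A_\ell$ can be found, as a union of at most three intervals, in $O(\log n)$ arithmetic operations. For every admissible capacity under which level $\ell$ has a straddle, $(A_\ell,n,1)$ is one.*

*(b) Under exact level capacities, all levels with a straddle can be identified in $O(n)$ arithmetic operations, without computing any $u^*_\ell$.*

*Proof.* (a) Suppose that the level has a straddle, so that (i)–(iii) fail. By (1), $A_\ell$ is the set chosen in Lemma 1 for $c=\bar u_\ell$, and the proof of Theorem 2 shows that $(A_\ell,n,1)$ is a straddle.

For the running time, note that the elements $r=\ell,\ell-1,\dots,2$ move in turn, each making $n-\ell-1$ steps. While element $r$ is at position $k$, the current set is
$$\{2,\dots,r-1\}\cup\{k\}\cup\{n-\ell+r,\dots,n-1\}.$$
So the set at any given step, and its weight, are available in $O(1)$ operations. The weights are nondecreasing along the walk, which has fewer than $n^2$ steps, and binary search applies.

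(b) We follow Anjum et al. (2026, Proposition 2). By Theorem 2, only levels with $\tau_\ell>u$ in blocks with at least three distinct weights need a test, and the test is whether $u^*_\ell>\sigma_\ell$. Every $\ell$-set arises from $\{1,\dots,\ell\}$ by disjoint exchanges of items $k\le\ell$ for items $m>\ell$, none of which lowers the weight. The least weight of an $\ell$-set above $\sigma_\ell$ is therefore $\sigma_\ell+g_\ell$, where
$$g_\ell=\min\{d_m-d_k:\ k\le\ell<m,\ d_m>d_k\},$$
and the test is $\sigma_\ell+g_\ell\le u$. If $d_\ell<d_{\ell+1}$, then $g_\ell=d_{\ell+1}-d_\ell$. Otherwise $g_\ell$ is the distance from $d_\ell$ to the nearest different weight. All these values are obtained in $O(n)$ operations from the sorted list. □

The straddle in (a) comes with the cover inequality $\sum_{k\in A_\ell\cup\{n\}}x_k\le\ell-1$. It is valid for the integer hull because $A_\ell\cup\{n\}$ is infeasible, and the straddle point violates it. The coordinates of that point depend on $\bar u_\ell$, but the triple and the inequality do not.

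## 5 Conclusions

The exactness theorem rests on two observations. A straddle point is the only candidate vertex on its two-dimensional face of the cube that uses the heavier exchanged item. With three distinct weights, a shift between neighboring items changes the weight by less than an exchange of the extreme items. The first observation gives the vertex list. The second gives the classification for all admissible level capacities and a certificate that avoids subset-sum.

These proofs concern the relaxation of a single resource. The further results of Anjum et al. (2026), on coupled models, load indexing and the integer hulls of levels with straddles, are not reproved here.
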